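# Nash-SARSA with Promises: Learning General-Sum Equilibria from Aggregated States

Claude

*Autonomous unpublished manuscript*

## Abstract

Nash-SARSA was proposed in the hope that on-policy learning would bring function approximation to general-sum stochastic games. Its convergence argument covers lookup tables only, and restricts every stage game met during learning. We give a modified learner that needs neither restriction. Its strategies remember one promised payoff vector and use a public coin.

Suppose the states are grouped into $M$ cells, and the state and action values of *some* stationary equilibrium vary by at most $\epsilon_0$ within each cell. With high probability the learner reaches a Nash gap of at most $4\epsilon_0/(1-\gamma)+\delta$, where $\gamma$ is the discount factor. It needs either test games against best responses, or a simulator and a state distribution that covers all play. For a fixed number of agents, its sample complexity is polynomial in $M$, the number of actions, $1/(1-\gamma)$, $1/\delta$ and, where used, the coverage constant. The number of states does not enter. For fixed action sets the running time is polynomial too.

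We also prove two impossibility results at $\epsilon_0=0$. A simulator alone can require exponentially many samples, and finding a memoryless equilibrium on the cells is NP-hard. Finally, for exactly linear equilibrium values and tests against best responses, we give a sample bound polynomial in the number of agents, with no bound on running time.

## 1 Introduction

Concurrent learners in a general-sum game face two difficulties. They must settle on the same equilibrium, and in large problems they must do so without a table entry for each state. Nash-Q learning [Hu and Wellman1998] is known to converge only under strong conditions on its intermediate stage games [Bowling2000]. Banerjee, Sen and Peng [Banerjee *et al.*2004] proposed the on-policy variant Nash-SARSA, because on-policy methods tolerate function approximation better in single-agent problems. Their analysis is tabular and inherits those conditions. It leaves open whether an on-policy learner can find an equilibrium of a large general-sum game when its approximator is able to represent one.

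For a single agent with aggregated states, the answer is yes. If the optimal action values are nearly constant on each cell, on-policy learning loses only the approximation error times the horizon [Van Roy2006, Dong *et al.*2019]. For zero-sum games, solving the aggregated game gives a duality gap of at most $12\epsilon_0/(1-\gamma)^3$ [Ishibashi *et al.*2025].

The guarantees we know for general-sum games each pay a further price. They depend on the number of states [Liu *et al.*2021], are exponential in the horizon [Kearns *et al.*2000], assume linear transitions [Cisneros-Velarde and Koyejo2023], or require the approximator to represent Bellman backups under a whole class of policies [Cui *et al.*2023, Wang *et al.*2023].

In this paper we show that, for aggregated states, representing one equilibrium is enough. The learner also needs a public coin, and either challengers who try out deviations or a simulator with coverage. Its error grows linearly with the horizon, as in the single-agent case. It runs in polynomial time for fixed action sets. It also selects among equilibria, doing nearly as well on a chosen social objective as the best representable one. To our knowledge this is the first general-sum guarantee that is polynomial in the horizon, independent of the number of states, and asks the approximator to represent only one equilibrium.

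Section 2 gives the definitions and the work we build on. Section 3 presents the learner and proves the two main theorems. Section 4 treats linear features. Sections 5 and 6 give two domains, which show that neither a simulator alone nor memoryless strategies would suffice. Section 7 concludes.

## 2 Multiagent Q-learning with aggregated states

**Definition 1** *A stochastic game has $n$ agents, a finite state set $S$, a start state $s_0$, a finite joint action set $A=A_1\times\dots\times A_n$, transition probabilities $P(s'|s,a)$, reward vectors $r(s,a)\in[0,1]^n$, and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$.*

As in Nash-Q learning, all actions and rewards are observed. The agents also see a *public coin*, a source of shared random numbers drawn afresh at each step. A strategy may depend on everything seen so far, and the agents then draw their actions independently. Under a profile $\sigma$ of strategies, the payoff vector is $U(\sigma)=E\sum_t\gamma^tr_t\in[0,H]^n$.

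**Definition 2** *The Nash gap of $\sigma$ is*
$$\mathrm{gap}(\sigma)=\max_i\ \sup_{\nu_i}\ \big[U_i(\nu_i,\sigma_{-i})-U_i(\sigma)\big],$$
*where $\nu_i$ ranges over all strategies of agent $i$, including those that use the true states.*

A *stage game* is a map $q:A\to\Re^n$, and $q(\pi)$ is its expected payoff under a profile $\pi$ of independent mixed actions. A *stationary equilibrium* plays, at every state $s$, a Nash equilibrium of a stage game $Q^*(s,\cdot)$ with payoff $V^*(s)$, where
$$Q^*(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V^*(s').\tag{1}$$
One always exists [Fink1964]. Nash-SARSA tries to solve (1) by playing equilibria of its current table and moving $Q(s_t,a_t)$ toward $r_t+\gamma Q(s_{t+1},a_{t+1})$.

An *aggregation* is a map $\phi$ from $S$ onto the *cells* $\{1,\dots,M\}$. Let $P(c'|s,a)$ be the probability that the next state lies in cell $c'$. For an assignment $\theta$ of payoff vectors to cells, define the backup
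$$B(s,a,\theta)=r(s,a)+\gamma\sum_{c'}P(c'|s,a)\,\theta(c').$$

**Definition 3** *A family of nonempty sets $\mathcal V^*(c)\subseteq[0,H]^n$ is $\epsilon$-consistent if every $v\in\mathcal V^*(c)$ is a Nash equilibrium payoff of a stage game $q^{c,v}:A\to[0,H]^n$ with the following property. For each $a$ there is a $\theta\in\prod_{c'}\mathrm{conv}\,\mathcal V^*(c')$ such that*
$$\|B(s,a,\theta)-q^{c,v}(a)\|_\infty\le\epsilon\quad\text{for all states } s \text{ in cell } c.\tag{2}$$

The main case is that of singleton sets, where (2) says that some aggregated table satisfies (1) to within $\epsilon$. Suppose a stationary equilibrium has $V^*$ and each $Q^*(\cdot,a)$ varying by at most $\epsilon_0$ within cells. Choose a state $s_c$ in each cell, and take $\mathcal V^*(c)=\{V^*(s_c)\}$ with stage game $Q^*(s_c,\cdot)$. The backup is then within $\gamma\epsilon_0$ of $Q^*(s,a)$, so this family is $2\epsilon_0$-consistent. Larger sets allow equilibria that depend on history.

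Definition 3 says nothing about other equilibria or about best responses, whose values may vary widely within a cell. This is the source of the difficulty. Selecting a different equilibrium in one cell can separate the values of two earlier states that share a cell. Even with lookup tables, equilibrium value iteration can cycle [Zinkevich *et al.*2005], and approximate stationary equilibria are PPAD-hard to compute [Daskalakis *et al.*2023].

We build on three earlier ideas. Self-generating sets of promised payoffs are due to [Abreu *et al.*1990], and Definition 3 is an aggregated version of them. Such sets have been used to plan in known tabular games [Murray and Gordon2006, Mac Dermed and Isbell2009]. Training an approximate player against an exploiter is familiar in zero-sum games [Johanson *et al.*2012, Jin *et al.*2022]. Our update is a residual step [Baird1995], which we analyze as a relaxation method for linear inequalities [Agmon1954]. What is new is the use of promises to split agreement with an approximator into separate convex problems.

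## 3 On-policy concurrent learning with promises

We change Nash-SARSA in two ways. Each table entry holds a set of candidate payoff vectors, and each candidate has its own plan for what to promise in the next cell. The temporal-difference error adjusts this plan. A candidate whose plan has needed too many adjustments is discarded.

### 3.1 The strategies

Fix an integer $L\geq 2$, and let $\eta=H/L$ and $\Gamma=\{0,\eta,\dots,H\}^n$. For $v\in[0,H]^n$, let $[v]$ be a nearest point of $\Gamma$.

Let $\Pi$ be the set of mixed profiles whose probabilities are multiples of $1/(L\sum_i|A_i|)$. Any mixed profile can be rounded into $\Pi$ with total variation errors summing to at most $1/L$ over the agents. This changes the expectation of a $[0,H]$-valued payoff by at most $\eta$, also when one agent's action is held fixed.

The learner keeps sets $W(c,a)\subseteq\Gamma$, initially equal to $\Gamma$. Take $\pi\in\Pi$ and a stage game $q$ with $q(a)\in W(c,a)$ for all $a$. The pair $(q,\pi)$ *supports* $v\in\Gamma$ in cell $c$ if
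$$q_i(\pi)\ge v_i-3\eta\quad\text{and}\quad q_i(a_i,\pi_{-i})\le v_i+3\eta\qquad\text{for all } i \text{ and } a_i.\tag{3}$$
Let $\mathcal V(c)$ be the set of supported vectors, and store one supporting pair for each. Initially $\mathcal V(c)=\Gamma$, by taking constant games. Let $\mathcal K=\prod_c\mathrm{conv}\,\mathcal V(c)$.

A *context* is a triple $x=(c,a,w)$ with $w\in W(c,a)$. Each context has a plan $\theta_x\in\mathcal K$, initially arbitrary, and a counter, initially zero. There are at most
$$X=M|A|(L+1)^n$$
contexts.

Fix an objective $f:\Re^n\to\Re$ that is nondecreasing and 1-Lipschitz in the max-norm, such as the average or the minimum payoff. The tables define a profile $\sigma$ as follows. The first promise $v_0$ maximizes $f$ over $\mathcal V(\phi(s_0))$. At time $t$, in cell $c_t$ with promise $v_t$:

1. The agents look up the pair $(q,\pi)$ that supports $v_t$, and play $\pi$.
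2. Whatever joint action $a_t$ occurs, they set $w_t=q(a_t)$ and $x_t=(c_t,a_t,w_t)$.
3. On seeing $c_{t+1}$, they use the public coin to draw $v_{t+1}\in\mathcal V(c_{t+1})$ with mean $\theta_{x_t}(c_{t+1})$.

The on-policy temporal-difference error is
$$d_t=r_t+\gamma\,\theta_{x_t}(c_{t+1})-w_t\in[-H,H]^n.\tag{4}$$

Given strategies $\nu_1,\dots,\nu_n$, *test* $0$ is play under $\sigma$, and test $i\ge1$ is play under $(\nu_i,\sigma_{-i})$. Let $\tau$ be an independent time with $\Pr(\tau=t)=(1-\gamma)\gamma^t$. Write $D^j_i$ for the mean of $d_{\tau,i}$ in test $j$.

**Lemma 1** *For every agent $i$ and strategy $\nu_i$,*
$$U_i(\sigma)\ge v_{0,i}+H(D^0_i-3\eta),\qquad U_i(\nu_i,\sigma_{-i})\le v_{0,i}+H(D^i_i+3\eta).$$

**Proof:** In every test, step 3 and (4) give
$$E\,r_t=E\,d_t+E\,w_t-\gamma E\,v_{t+1}.$$
In test $0$, the first inequality of (3) gives $Ew_{t,i}\ge Ev_{t,i}-3\eta$. In test $i$, the action of agent $i$ is independent of the other actions given the history. The second inequality of (3) therefore gives $Ew_{t,i}\le Ev_{t,i}+3\eta$.

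In each case, multiply by $\gamma^t$ and sum over $t$. The promises telescope to $v_{0,i}$, and $\sum_t\gamma^tEd_{t,i}=HD^j_i$. [Q.E.D.]

### 3.2 The update rule

An *estimate* for cell $c$, joint action $a$ and agent $i$ consists of a number $\hat r$ and a probability vector $\hat P$ on the cells. It is *sound* if, for some distribution $\lambda$ on the states of cell $c$,
$$\Big|\hat r+\gamma\hat P\cdot y-\sum_s\lambda(s)\Big(r_i(s,a)+\gamma\sum_{c'}P(c'|s,a)y(c')\Big)\Big|\le\eta\quad\text{for all }y\in[0,H]^M.\tag{5}$$
The distribution $\lambda$ may be unknown, and may differ from one estimate to the next.

Suppose $(\hat r,\hat P)$ are the empirical averages of $k$ independent transitions under $a$ from states drawn from $\lambda$. The expression inside the absolute value in (5) is affine in $y$, so it suffices to check the $2^M$ vertices of the cube. Each sample of $r_i+\gamma y(c')$ lies in $[0,H]$. Hoeffding's inequality then gives, for any $\Lambda>0$,
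$$\Pr\big((5)\text{ fails}\big)\le2^{M+1}e^{-2k/L^2}\le2e^{-\Lambda}\qquad\text{if }k\ge L^2(M+\Lambda).\tag{6}$$

For a context $x=(c,a,w)$, let $\theta_{x,i}\in\Re^M$ be agent $i$'s part of the plan, and put
$$e=\hat r+\gamma\hat P\cdot\theta_{x,i}-w_i.$$
The estimate is a *violation* at $x$ if $|e|>\epsilon+4\eta$. On a violation the learner sets
$$\theta_{x,i}\leftarrow\theta_{x,i}-\eta\,\mathrm{sign}(e)\,\hat P\tag{7}$$
and adds one to the counter of $x$.

If the counter now exceeds $nML^2$, the learner deletes $w$ from $W(c,a)$ and recomputes $\mathcal V(c)$ and its supporting pairs. It stops with failure if $\mathcal V(c)$ is empty. Finally, whether or not there was a deletion, it replaces every plan by its Euclidean projection onto $\mathcal K$.

By construction there are at most
$$T=X(nML^2+1)$$
updates. The next lemma shows that they never destroy a consistent family.

**Lemma 2** *Let $\mathcal V^*$ be any $\epsilon$-consistent family. If all updates use sound estimates, then at all times $[v]\in\mathcal V(c)$ for every cell $c$ and every $v\in\mathcal V^*(c)$.*

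**Proof:** Call a context *protected* if it equals $(c,a,[q^{c,v}(a)])$ for some $v\in\mathcal V^*(c)$.

Suppose no protected context has been deleted so far. For $v\in\mathcal V^*(c)$, round the entries of $q^{c,v}$ into $\Gamma$, round its equilibrium into $\Pi$, and round $v$. Each of these three roundings costs at most $\eta$ in (3), so $[v]\in\mathcal V(c)$. It remains to rule out a first deletion of a protected context.

Fix a protected context $x=(c,a,w)$ and a $v$ with $w=[q^{c,v}(a)]$. Let $\theta$ be the corresponding assignment in (2). Write each $\theta(c')$ as a convex combination of points of $\mathcal V^*(c')$, and round those points. This gives a fixed $\theta^\circ$ with $\|\theta^\circ-\theta\|_\infty\le\eta$. By the preceding paragraph, $\theta^\circ\in\mathcal K$ until a protected context is deleted.

Consider a sound estimate for $(c,a,i)$. Adding the errors in (5), in (2), and in the roundings of $\theta$ and $q^{c,v}(a)$, we get
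$$|\hat r+\gamma\hat P\cdot\theta^\circ_i-w_i|\le\epsilon+3\eta.$$
If the estimate is a violation at $x$, subtraction yields
$$\mathrm{sign}(e)\,\hat P\cdot(\theta_{x,i}-\theta_i^\circ)>\eta/\gamma>\eta.$$
Since $\|\hat P\|_2\le1$, step (7) lowers $\|\theta_x-\theta^\circ\|_2^2$ by more than $2\eta^2-\eta^2=\eta^2$.

The only other changes to $\theta_x$ are projections onto convex sets that contain $\theta^\circ$, and these do not increase the distance. Initially the squared distance is at most $nMH^2=nML^2\eta^2$. Hence the counter of $x$ cannot exceed $nML^2$, and $x$ cannot be the first protected context deleted. [Q.E.D.]

Note that two contexts may promise different things in the same next cell. A single-valued table forces them to agree, and Section 6 shows that this requirement makes the problem NP-hard.

### 3.3 Learning against challengers

Given $\delta,\beta\in(0,1)$, set
$$L=\lceil18H^2/\delta\rceil,\quad\Lambda=\ln\frac{4n(n+1)X(T+1)}{\beta},\quad N_0=\lceil L^2(M+\Lambda)\rceil,\quad N=LXN_0.$$

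Learning proceeds in rounds. At the start of a round each agent $i$ picks a *challenge* $\nu_i$. This may be any strategy, chosen with full knowledge of the game and of the current $\sigma$. The learner never inspects it, and sees only cells, actions and rewards.

Each of the $n+1$ tests is run for $N$ independent episodes. An episode ends after the transition at its time $\tau$, and that transition is recorded.

For every test, and every context recorded at least $N_0$ times in it, the learner averages those records into one estimate per agent. If some estimate is a violation at its context, the learner makes that one update and begins a new round. Otherwise it returns $\sigma$.

**Theorem 1** *Suppose an $\epsilon$-consistent family exists. However the challenges are chosen, the learner stops within $T+1$ rounds. With probability at least $1-\beta$ it returns a profile $\sigma$ with the following properties.*

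*(a) The challenges of the last round satisfy $U_i(\nu_i,\sigma_{-i})-U_i(\sigma)\le2\epsilon H+\delta$ for all $i$. In particular, if they are within $\xi$ of best responses, then*
$$\mathrm{gap}(\sigma)\le2\epsilon H+\delta+\xi.$$

*(b) For every $\epsilon$-consistent family $\mathcal V^*$ and every $v\in\mathcal V^*(\phi(s_0))$,*
$$f(U(\sigma))\ge f(v)-\epsilon H-\delta.$$

*For fixed $n$, the learner uses $\tilde O(M^4|A|^2L^{2n+5})$ episodes of mean length $H$, where $\tilde O$ hides logarithms. If the action sets are also fixed, its expected number of arithmetic operations and evaluations of $f$ is polynomial in $M$, $H$, $1/\delta$ and $\ln(1/\beta)$.*

**Proof:** Every round but the last makes an update, so there are at most $T+1$ rounds.

Fix a round and a test, and condition on the past and on the challenges. The $N$ records are then independent and identically distributed. Condition further on their contexts. The records with context $(c,a,w)$ are independent transitions under $a$, from states with a common distribution on cell $c$. By (6), each estimate is unsound with probability at most $2e^{-\Lambda}$.

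Separately, Hoeffding's inequality shows that the average of $d_{\tau,i}$ over all $N$ records of test $j$ differs from $D^j_i$ by more than $\eta$ with probability at most $2e^{-N/(2L^2)}\le2e^{-\Lambda}$.

There are at most $n(n+1)(X+1)$ such bad events per round. By the choice of $\Lambda$, with probability at least $1-\beta$ none of them ever occurs. We assume this from now on. By Lemma 2 no set $\mathcal V(c)$ becomes empty, so the learner returns a profile.

Consider any test $j$ and agent $i$ in the last round. The records fall into two cases.

**Case 1:** *The context was recorded at least $N_0$ times.* The average of $d_{\tau,i}$ over its records is the number $e$ of its estimate. There was no violation, so $|e|\le\epsilon+4\eta$.

**Case 2:** *The context was recorded fewer than $N_0$ times.* All such records together make up a fraction at most $XN_0/N=1/L$. They contribute at most $H/L=\eta$ in absolute value to the overall average.

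Adding the sampling error gives
$$|D^j_i|\le\epsilon+6\eta\qquad\text{for all }i,j.\tag{8}$$
Lemma 1 now bounds the gain of each challenge by $2H(\epsilon+9\eta)$. Since $18H\eta\le\delta$, this proves (a).

Lemma 1 also gives $U_i(\sigma)\ge v_{0,i}-H(\epsilon+9\eta)$ for all $i$. By Lemma 2 and the choice of $v_0$, we have $f(v_0)\ge f([v])\ge f(v)-\eta$. Together these prove (b).

The number of episodes is at most $(T+1)(n+1)N$, which has the stated order. For fixed action sets, $\mathcal V(c)$ is found by checking $|\Gamma|^{|A|+1}|\Pi|$ triples $(q,\pi,v)$, a polynomial in $L$. The projections and the lotteries of step 3 are computed cell by cell, from at most $|\Gamma|$ points in the fixed dimension $n$. They therefore take polynomial time as well. [Q.E.D.]

Note that (a) used the consistent family only to keep the sets $\mathcal V(c)$ nonempty. So $\epsilon$ need not be known for (a). The learner can try the values $0,\eta,2\eta,\dots$ and move on after each failure. The constant family $\{(H/2,\dots,H/2)\}$ is $\frac12$-consistent in every game, so at most $L+1$ runs are needed. This adds $2H\eta$ to the bound and multiplies $\beta$ by $L+1$.

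We also note that the term $2\epsilon H$ is essentially the best possible for profiles that see only cells. Take $\epsilon\le\frac12$ and one cell of $k$ states, with every next state uniformly random. Agent 1 earns $2\epsilon$ for naming the current state, and all other rewards are zero. The singleton $\{(\epsilon H,0,\dots,0)\}$ is $\epsilon$-consistent. After the first move, a strategy that sees only cells names the state with probability $1/k$, while a deviator can always do so. The gap is thus at least $2\epsilon(1-1/k)(H-1)$.

### 3.4 Learning without challengers

Challengers can be replaced by a coverage condition of the kind used for fitted value iteration [Munos and Szepesvári2008].

**Definition 4** *A distribution $\mu$ on $S$ has coverage constant $C$ if $\Pr(s_\tau=s)\le C\mu(s)$ for every state $s$ and every profile of strategies.*

**Theorem 2** *Suppose an $\epsilon$-consistent family exists. Suppose the learner can draw states from a distribution $\mu$ with known coverage constant $C$, and can simulate transitions from a drawn state under any joint action. Then, with probability at least $1-\beta$, it finds a profile that satisfies Theorem 1(b) and*
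$$\mathrm{gap}(\sigma)\le2\epsilon H+\delta.$$
*For fixed $n$ it uses $\tilde O(CM^3|A|^2L^{n+5})$ transitions. If the action sets are also fixed, the number of operations is polynomial in $C$, $M$, $H$, $1/\delta$ and $\ln(1/\beta)$.*

**Proof:** Keep $L$, the tables and the update rule. Set
$$N_1=\Big\lceil CL\ln\frac{2(T+1)}\beta\Big\rceil,\qquad\Lambda'=\ln\frac{4n|A|N_1(T+1)}\beta.$$
In each round draw $N_1$ states from $\mu$. For each drawn state $s$ and each $a$, form estimates from $\lceil L^2(M+\Lambda')\rceil$ transitions, and check them at all contexts $(\phi(s),a,w)$. Make one update if there is a violation, and otherwise return $\sigma$.

By (6), with probability at least $1-\beta/2$ every estimate satisfies (5) with $\lambda$ concentrated on its own state.

Call a state $s$ *bad* in a round if $\|B(s,a,\theta_x)-w\|_\infty>\epsilon+5\eta$ for some context $x=(\phi(s),a,w)$. With probability at least $1-\beta/2$, every round in which the bad states have $\mu$-mass above $1/(CL)$ draws one of them.

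Assume both events. A drawn bad state then produces a violation, so the bad states of the last round have mass at most $1/(CL)$. Under *any* test of the returned profile, $s_\tau$ is therefore bad with probability at most $1/L$.

The conditional mean of $d_t$, given the history through $a_t$, is $B(s_t,a_t,\theta_{x_t})-w_t$. Hence $|D^j_i|\le\epsilon+5\eta+H/L$. This is (8), now for all deviations at once. Lemmas 1 and 2 finish the argument as before, and the costs follow from the bound of $T+1$ rounds. [Q.E.D.]

## 4 Linear function approximation

If running time is set aside, challengers also suffice for linear features, and the resulting profile is stationary. The argument adapts elimination by average Bellman error [Jiang *et al.*2017], in the form used for linear $Q^*$ and $V^*$ in [Du *et al.*2021].

Let $\psi(s,a)$ and $\chi(s)$ be known vectors in $\Re^p$ of Euclidean norm at most 1, and let $b\ge1$. A *candidate* is a tuple $u=(u_1,\dots,u_n)$ with $\|u_i\|_2\le b$ that has the following property. At every state $s$, the vector $(u_i\cdot\chi(s))_i$ is the payoff of some Nash equilibrium $\pi_u(s)$ of the stage game $(u_i\cdot\psi(s,\cdot))_i$. This condition involves only the features.

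**Theorem 3** *Suppose some candidate $u^*$ gives exactly the action values and state values of a stationary equilibrium. Then there is a learner that, with probability at least $1-\beta$, returns a stationary profile against which no challenge of the last round gains more than $\delta$. Its number of episodes is polynomial in $n$, $p$, $b$, $H$, $1/\delta$ and $\ln(1/\beta)$, and does not depend on $|S|$ or $|A|$.*

**Proof:** Choose an integer $K=O(p\ln(2pbH/\delta))$ with $2^K>(1+1024K^2b^2H^2/\delta^2)^p$, and let $\zeta=\delta/(16H\sqrt K)$. For a transition put $z=\gamma\chi(s')-\psi(s,a)$. The temporal-difference error of candidate $u$ is then $r_i+u_i\cdot z$, and for $u^*$ it has mean zero in every test.

In each round, pick a candidate $u$ with $|\hat r+u_i\cdot\hat z|\le\zeta$ for all stored triples $(i,\hat r,\hat z)$. Run the $n+1$ tests of $\pi_u$, and average $r_i$ and $z$ in each. If some resulting triple has $|\hat r+u_i\cdot\hat z|>\delta/(4H)$, store it and continue. Otherwise return $\pi_u$.

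Use $O(pb^2\zeta^{-2}\ln(npK/\beta))$ episodes per test. By Hoeffding's inequality in each coordinate, with probability at least $1-\beta$ every quantity $\hat r+y\cdot\hat z$ with $\|y\|_2\le b$ is within $\zeta$ of its mean, throughout the first $nK$ rounds. On this event $u^*$ is always eligible. If the learner returns, the proof of Lemma 1, with no slack in (3), bounds each gain by $2H(\delta/(4H)+\zeta)\le\delta$.

Suppose it has not returned after $nK$ rounds. Then $K$ triples have been stored for one agent $i$. Let $z_1,\dots,z_K$ be their vectors, and let $y_k$ be $u_i-u^*_i$ in the round that stored $z_k$. We have $|y_k\cdot z_j|\le2\zeta$ for $j<k$, and $|y_k\cdot z_k|\ge\delta/(8H)$. With $\Sigma_k=(\zeta/b)^2I+\sum_{j<k}z_jz_j^T$,
$$y_k^T\Sigma_ky_k\le4\zeta^2K=\big(\delta/(8H)\big)^2.$$
The Cauchy–Schwarz inequality gives $z_k^T\Sigma_k^{-1}z_k\ge1$, so $\det\Sigma_{k+1}\ge2\det\Sigma_k$. Since $\|z_k\|_2\le2$, it follows that $2^K\le(1+4Kb^2/\zeta^2)^p$. This contradicts the choice of $K$. [Q.E.D.]

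## 5 A lower bound in a coordination domain

In a zero-sum game whose action values are exactly constant on cells, value iteration at one state per cell is a contraction that recovers $Q^*$. A simulator is therefore enough. In general-sum games it is not, so Theorems 1 and 2 need some resource such as challengers or coverage.

**Theorem 4** *Let $m$ be an integer with $2\le m\le H/2$. There is a family of deterministic games with two agents, two actions each, and a common state set and aggregation into $m+4$ cells, with the following properties.*

*(a) Each game has a stationary equilibrium whose state and action values are constant on cells.*

*(b) Any algorithm that simulates fewer than $2^{m-2}$ transitions, at states of its choice, returns on some game of the family a profile with expected gap at least $H/8$. The profile may use true states, memory and a public coin.*

**Proof:** A game is specified by a favored agent $g\in\{1,2\}$ and a key $y\in\{1,2\}^m$. During the first $m$ moves each agent writes a string, one symbol per move, and receives no reward. The state records both strings. If agent $g$ has written $y$, play then goes to state $Z_g$. Otherwise it goes to state $Y$.

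At $Y$, if both agents choose the same $i$, then agent $i$ alone receives 1 and play goes to $Z_i$. If they disagree, they receive nothing and play goes to $Z_0$. The three $Z$ states are absorbing. For $i=1,2$, state $Z_i$ pays 1 per step to agent $i$ alone, and $Z_0$ pays nothing. The writing states are grouped into $m$ cells by string length, and the other four states are singleton cells.

The profile in which both agents choose $g$ everywhere is a stationary equilibrium. When $j$ symbols remain to be written, every joint action is worth $\gamma^jH$ to agent $g$ and 0 to the other agent. This proves (a).

Now run the algorithm, and one play of its profile, in a fictitious game where writing always leads to $Y$. The two expected payoffs sum to at most $\gamma^mH$. Let $g$ be an agent who gets at most half of this, and draw $y$ uniformly.

Each simulated transition, and the one play, completes at most one string for agent $g$. So with probability at least $3/4$ none of these strings is $y$, and then the real and fictitious runs coincide. In the real game, agent $g$ therefore expects at most $\frac34\gamma^mH$.

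By writing $y$, agent $g$ secures $\gamma^mH$. Since $\gamma^m\ge1-m/H\ge\frac12$, the expected gap averaged over $y$ is at least $H/8$. [Q.E.D.]

## 6 A lower bound in a common-payoff domain

Call a profile *memoryless* if each agent's mixed action depends only on the current cell and the time. Nash-Q and Nash-SARSA with an aggregated table return profiles of this kind. The next theorem shows that no such method can match Theorems 1 and 2 in polynomial time, under the usual complexity assumptions.

**Theorem 5** *Consider explicitly given games with two agents, two actions each, identical rewards and $\gamma=\frac12$. Suppose some stationary equilibrium has state and action values constant on the cells. Finding a memoryless profile with gap at most $\delta$ is NP-hard, even when $1/\delta$ is polynomial in the size of the game.*

**Proof:** We reduce from positive one-in-three satisfiability, which is NP-complete [Garey and Johnson1979]. The input is a list of $m$ clauses, each with three distinct variables, and every variable occurs in some clause. We must make exactly one variable of each clause true.

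From $s_0$ the game moves to a uniformly random state $(k,h)$, where $k$ is a clause and $h\in\{0,1\}$. Actions are bits. If agent 1 plays $h$, the game moves to a uniformly random variable of clause $k$. Otherwise it moves to a state that pays $1/3$. A variable state pays the product $a_1a_2$. After either payment the game is absorbed, and all other rewards are zero. The states $(k,h)$ form one cell, and every other state is its own cell.

Given a valid assignment, let both agents play each variable's truth value at its state, and 0 elsewhere. This is a memoryless stationary equilibrium in which every action at every $(k,h)$ is worth $\gamma/3$. So its values are constant on cells.

Conversely, take a memoryless profile with gap at most $\delta=1/(400m)$. Let $\alpha_j$ and $\alpha_j'$ be the agents' probabilities of playing 1 at variable $j$, and put $y_j=\alpha_j\alpha_j'$. The profile cannot see $h$, so given any clause it moves to a variable with probability $\frac12$. Each variable is thus reached at time 2 with probability at least $1/(6m)$.

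By switching to action 1 at variable $j$, agent 1 gains at least $\alpha_j'(1-\alpha_j)/(24m)$, and symmetrically for agent 2. Hence
$$y_j(1-y_j)\le\alpha_j'(1-\alpha_j)+\alpha_j(1-\alpha_j')\le48m\delta,$$
and $y_j$ is within $96m\delta$ of 0 or 1.

By taking the better option at both $(k,0)$ and $(k,1)$, agent 1 gains $|\sum_{j\in k}y_j-1|/(24m)$. So the sum over each clause is within $24m\delta$ of 1.

After each $y_j$ is rounded, every clause sum is an integer within $312m\delta<1$ of 1. The rounded values are a valid assignment. [Q.E.D.]

Note that these games have a distribution with coverage constant 5. Give equal weight to the start state, the uniform distribution on clause states, a random variable of a random clause, the state paying $1/3$, and the absorbing state. Theorem 2 therefore finds approximate equilibria of the same games in polynomial time, using promises and the public coin.

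## 7 Conclusion and future work

On-policy learning can be combined with state aggregation in general-sum games, with no condition on the stage games. The aggregation needs to fit the state and action values of only one equilibrium. Given a public coin, and either best-responding challengers or a simulator with coverage, the Nash gap is of the order of the aggregation error times the horizon. The cost is polynomial for fixed action sets. Our guarantees concern the modified learner, and Theorem 5 indicates that some such modification is unavoidable.

The polynomials have high degree, and we have not tried to reduce it. A running time polynomial in both the number of actions and $1/\delta$ is not to be expected, since that problem is PPAD-hard for a single bimatrix game [Chen *et al.*2009]. It remains open whether the public coin can be removed, whether promises can be used with a sample complexity polynomial in the number of agents, and whether they give efficient algorithms for approximators richer than aggregation.

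## References

[Abreu *et al.*1990] D. Abreu, D. Pearce, and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 58:1041–1063, 1990.

[Agmon1954] S. Agmon. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 6:382–392, 1954.

[Baird1995] L. C. Baird. Residual algorithms: Reinforcement learning with function approximation. In *ICML*, 1995.

[Banerjee *et al.*2004] B. Banerjee, S. Sen, and J. Peng. On-policy concurrent reinforcement learning. *Journal of Experimental and Theoretical Artificial Intelligence*, 16(4), 2004.

[Bowling2000] M. Bowling. Convergence problems of general-sum multiagent reinforcement learning. In *ICML*, 2000.

[Chen *et al.*2009] X. Chen, X. Deng, and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM*, 56(3), 2009.

[Cisneros-Velarde and Koyejo2023] P. Cisneros-Velarde and S. Koyejo. Finite-sample guarantees for Nash Q-learning with linear function approximation. In *UAI*, 2023.

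[Cui *et al.*2023] Q. Cui, K. Zhang, and S. S. Du. Breaking the curse of multiagents in a large state space: RL in Markov games with independent linear function approximation. In *COLT*, 2023.

[Daskalakis *et al.*2023] C. Daskalakis, N. Golowich, and K. Zhang. The complexity of Markov equilibrium in stochastic games. In *COLT*, 2023.

[Dong *et al.*2019] S. Dong, B. Van Roy, and Z. Zhou. Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366, 2019.

[Du *et al.*2021] S. S. Du, S. Kakade, J. D. Lee, S. Lovett, G. Mahajan, W. Sun, and R. Wang. Bilinear classes: A structural framework for provable generalization in RL. In *ICML*, 2021.

[Fink1964] A. M. Fink. Equilibrium in a stochastic $n$-person game. *Journal of Science of the Hiroshima University, Series A-I*, 28:89–93, 1964.

[Garey and Johnson1979] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

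[Hu and Wellman1998] J. Hu and M. P. Wellman. Multiagent reinforcement learning: Theoretical framework and an algorithm. In *ICML*, 1998.

[Ishibashi *et al.*2025] H. Ishibashi, K. Abe, and A. Iwasaki. Approximate state abstraction for Markov games. In *AAAI*, 2025. arXiv:2412.15877.

[Jiang *et al.*2017] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. E. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. In *ICML*, 2017.

[Jin *et al.*2022] C. Jin, Q. Liu, and T. Yu. The power of exploiter: Provable multi-agent RL in large state spaces. In *ICML*, 2022.

[Johanson *et al.*2012] M. Johanson, N. Bard, N. Burch, and M. Bowling. Finding optimal abstract strategies in extensive-form games. In *AAAI*, 2012.

[Kearns *et al.*2000] M. Kearns, Y. Mansour, and S. Singh. Fast planning in stochastic games. In *UAI*, 2000.

[Liu *et al.*2021] Q. Liu, T. Yu, Y. Bai, and C. Jin. A sharp analysis of model-based reinforcement learning with self-play. In *ICML*, 2021.

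[Mac Dermed and Isbell2009] L. Mac Dermed and C. L. Isbell. Solving stochastic games. In *NIPS*, 2009.

[Munos and Szepesvári2008] R. Munos and C. Szepesvári. Finite-time bounds for fitted value iteration. *Journal of Machine Learning Research*, 9:815–857, 2008.

[Murray and Gordon2006] C. Murray and G. J. Gordon. Multi-robot negotiation: Approximating the set of subgame perfect equilibria in general-sum stochastic games. In *NIPS*, 2006.

[Van Roy2006] B. Van Roy. Performance loss bounds for approximate value iteration with state aggregation. *Mathematics of Operations Research*, 31(2):234–244, 2006.

[Wang *et al.*2023] Y. Wang, Q. Liu, Y. Bai, and C. Jin. Breaking the curse of multiagency: Provably efficient decentralized multi-agent RL with function approximation. In *COLT*, 2023.

[Zinkevich *et al.*2005] M. Zinkevich, A. Greenwald, and M. L. Littman. Cyclic equilibria in Markov games. In *NIPS*, 2005.
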